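# Minimax Rates for Testing Heterogeneous Treatment Effects under Interference with Many Exposure Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under clustered interference, a treatment effect may vary with exposure to other units' treatments or with pre-treatment covariates. Owusu (2024) proposes a test for each source when the number $K$ of exposure values is fixed. I derive the limits of all such tests when $K$ grows with the number $C$ of clusters. The model has $d$ continuous covariates, Hölder smoothness $s\ge 3d/2$, unknown propensities of order $1/K$, and arbitrary dependence within clusters. The lower bounds cover exposure mappings such as the treatment ratio, and they allow covariates to fall outside the tested region. The minimax separation rate for heterogeneity by exposure is the larger of $(K/C^2)^{s/(4s+d)}$ and $(K^3/C^4)^{2s/(8s+3d)}$, capped at one. For heterogeneity by covariates the maximum includes a third term, $(K^7/C^8)^{2s/(8s+3d)}$, and the bounds match when $K\le C$ or $K\ge C^{1+\epsilon}$ for a fixed $\epsilon>0$. The two sources can therefore be tested consistently if and only if $K=o(C^{4/3})$ and $K=o(C^{8/7})$, respectively. With known propensities, both conditions become $K=o(C^2)$.

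*JEL Classification:* C12, C14, C21.

## 1. Introduction

A program may work better in one village than in another because the villagers differ, or because different numbers of their neighbors are treated. The first explanation calls for targeting and the second for a change of scale. Owusu (2024) separates them with two null hypotheses on the conditional average treatment effect (CATE). Under $H_0^\Pi$, the CATE does not vary with exposure at any covariate value. Under $H_0^X$, it does not vary with covariates at any exposure value.

That paper asks for $K<C$ exposure values, but its limit theory keeps $K$ fixed. Natural exposure mappings take many values. The treatment ratio in clusters of size $m$ takes $m+1$, and the paper's application collapses it to two groups to obtain enough observations. Collapsing changes both hypotheses. It is therefore useful to know how many exposure values a test can accommodate, and at what cost in power.

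This paper gives upper and lower bounds in a model with smooth nuisance functions and arbitrary dependence within clusters. There are three findings.

First, unknown propensities cost nothing up to $K\asymp C^{1-d/(16s+3d)}$. Beyond that point, which lies inside the range $K<C$, the optimal rate is slower and has exponent $2s/(8s+3d)$. This happens even when the nuisance functions are very smooth.

Second, the two hypotheses are equally hard when $K\le C$, but $H_0^X$ is polynomially harder when $K\asymp C^\kappa$ with $1<\kappa<4/3$. When $C^{8/7}\ll K\ll C^{4/3}$, one can establish that exposure matters, yet no test can consistently decide whether covariates matter as well.

Third, this asymmetry disappears when the propensities are known.

The main technical step is the lower bound for $H_0^X$. It requires priors on smooth functions under which any seven observations with a common exposure have exactly the same distribution. I obtain these priors from differential identities satisfied by the likelihood.

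Section 2 gives the setup and the test statistics. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Crump et al. (2008) and Chang, Lee and Whang (2015) test restrictions on the CATE without interference, as does Owusu (2026). The revised version of Owusu (2024) treats continuous exposures by smoothing across exposure values. I impose no smoothness across exposures. Gao et al. (2026) prove an impossibility result for testing the exposure mapping itself, whereas here the mapping is correct.

For fixed $K$, the rate below is the classical one (Ingster and Suslina, 2003). Neykov, Balakrishnan and Wasserman (2021) obtain that rate for conditional independence of discrete variables given a scalar covariate under Lipschitz conditions. Lu, Cheng and Liu (2016) test homogeneity of regression functions across a growing number of subpopulations. Minimax estimation of treatment effects is studied by Kennedy et al. (2024) and Liu and Neykov (2026) for continuous covariates, and by Zeng et al. (2024) for many discrete strata.

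The closest lower bounds are those of Canonne et al. (2018) for conditional independence in many $2\times2$ tables. I borrow their two ideas of estimating a squared determinant from four observations and of matching three moments. These ideas already explain the exponent $4/3$. Their bounds also contain a $7/8$ power, but it comes from unequal stratum masses, which my overlap condition excludes.

Hiding an effect in the product of two nuisance perturbations goes back to Robins et al. (2009). Truncated multiscale estimators of polynomial functionals appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). To my knowledge, the two rates with exponent $2s/(8s+3d)$, the gap between the two hypotheses, and the construction in Appendix C are new.

## 2. Framework

### 2.1 Setup

We observe $C$ independent and identically distributed clusters of $m$ units each. Unit $i$ of cluster $c$ has outcome $Y_{ci}$, treatment $T_{ci}\in\{0,1\}$, covariates $X_{ci}\in\mathbb R^d$ and exposure $\Pi_{ci}=\pi_i(\mathbf T_c,A_c)$. Here $\mathbf T_c$ is the cluster's treatment vector, $A_c$ is an optional observed cluster attribute, and the mapping $\pi_i$ is known. Dependence within a cluster is unrestricted.

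Label the $K\ge2$ exposure values of interest by $k=1,\dots,K$, and put $n=C/K$. Both $K$ and $m$ may depend on $C$. Let $(Y,T,\Pi,X)$ refer to a unit drawn uniformly from a cluster. The hypotheses concern the region $\mathcal X=[0,1]^d$, and $X$ may also take values outside it. Write $\|\cdot\|_s$ for the Hölder norm of order $s$ on $\mathcal X$. Fix $s\ge3d/2$, $L\ge1$ and $0<\eta\le1/64$.

**Assumption 1 (Clustered interference and unconfoundedness).** $Y_{ci}=Y_{ci}(T_{ci},\Pi_{ci})$, and $(T,\Pi)$ is independent of $(Y(0,k),Y(1,k))$ given $X$ for every $k$.

**Assumption 2 (Overlap and smoothness).** On $\mathcal X$,
$$\Pr(T=t,\Pi=k,X\in dx)=K^{-1}p_{tk}(x)\,dx,\qquad p_{tk}\ge\eta,\qquad \|p_{tk}\|_s\le L.$$
The regression $\mu_{tk}(x)=E[Y\mid T=t,\Pi=k,X=x]$ satisfies $\|\mu_{tk}\|_s\le L$, and the corresponding conditional second moment is at most $L$.

Let $\mathcal P$ be the class of cluster laws satisfying both assumptions. I call the $p_{tk}$ propensities, although they also include the covariate density. The CATE at exposure $k$ is $\tau_k=\mu_{1k}-\mu_{0k}$. The smoothness range includes that of Owusu (2024), who assumes $s>1.5d$.

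The lower bounds need one condition on the exposure mapping.

**Assumption 3 (Shared exposures).** For each $(t,k)$, some value of $(\mathbf T_c,A_c)$ gives treatment $t$ and exposure $k$ to a fraction $\phi_{tk}\ge1/4$ of the units.

**Example 1.** Assumption 3 holds for any $K$ values of the treatment ratio in $[1/4,3/4]$. Such values exist when $m\ge2K$. It also holds when $m=1$ and $\Pi=A_c$, which is the case of independent observations in $K$ strata.

### 2.2 The Testing Problem

I measure heterogeneity by unweighted population versions of Owusu's two statistics:
$$\Delta_\Pi=\frac1{K^2}\sum_{k,l}\int_{\mathcal X}|\tau_k-\tau_l|,\qquad 
\Delta_X=\frac1K\sum_k\iint_{\mathcal X^2}|\tau_k(x)-\tau_k(x')|\,dx\,dx'.$$
The null hypotheses are $H_0^\Pi:\Delta_\Pi=0$ and $H_0^X:\Delta_X=0$. For $\bullet\in\{\Pi,X\}$, the minimax risk at separation $\rho$ is
$$\mathcal R_\bullet(\rho)=\inf_\varphi\Big\{\sup_{P\in\mathcal P:\,\Delta_\bullet=0}E_P\varphi+\sup_{P\in\mathcal P:\,\Delta_\bullet\ge\rho}E_P(1-\varphi)\Big\}.$$
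The infimum is over all randomized tests based on the full data.

The risk with known propensities is denoted $\mathcal R^0_\bullet(\rho)$. It is obtained by restricting $\mathcal P$ to laws with a given array $(p_{tk})$ and then taking the supremum of the resulting risk over arrays. A hypothesis is *consistently testable* if its risk tends to zero as $C\to\infty$ for every fixed $\rho>0$.

Define
$$r_2=\Big(\frac K{C^2}\Big)^{\frac s{4s+d}},\qquad r_4=\Big(\frac{K^3}{C^4}\Big)^{\frac{2s}{8s+3d}},\qquad r_8=\Big(\frac{K^7}{C^8}\Big)^{\frac{2s}{8s+3d}},$$
and set $r_\Pi=\max(r_2,r_4)$ and $r_X=\max(r_2,r_4,r_8)$.

### 2.3 Test Statistics

When $n$ is bounded, the propensities cannot be estimated consistently, so I avoid dividing by them. Put
$$a_{tk}=p_{tk}\mu_{tk},\qquad D_k=a_{1k}p_{0k}-p_{1k}a_{0k},\qquad Q_k=p_{1k}p_{0k}.$$
Then $\tau_k=D_k/Q_k$. The two null hypotheses are equivalent to the vanishing, for all $k$, of
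$$R_k^\Pi=\frac1K\sum_l(D_kQ_l-Q_kD_l)\qquad\text{and}\qquad R_k^X=D_k\int Q_k-Q_k\int D_k,$$
respectively.

Select one unit at random from each cluster and draw $N\sim\text{Poisson}(C/2)$. If $N>C$, do not reject. Otherwise assign each of the first $N$ selected units independently and uniformly to one of four folds.

Let $P_j$ be the orthogonal projection of $L^2(\mathcal X)$ onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Set $P_{-1}=0$, and let $\mathcal K_j$ be the kernel of $P_j-P_{j-1}$. From fold 1, compute
$$\hat a_{tk,j}(x)=\frac8n\sum_{c}1\{T_c=t,\Pi_c=k,X_c\in\mathcal X\}\,Y_c\,\mathcal K_j(x,X_c),$$
where the subscript $c$ refers to the selected unit. Compute $\hat p_{tk,j}$ in the same way with $Y_c$ replaced by 1. Let
$$\hat D_{k,ij}=\hat a_{1k,i}\hat p_{0k,j}-\hat p_{1k,i}\hat a_{0k,j},\qquad \hat Q_{k,ij}=\hat p_{1k,i}\hat p_{0k,j}.$$
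For real $\ell\ge0$, let $\hat D_k^\ell$ and $\hat Q_k^\ell$ be their sums over
$$\mathcal I(\ell)=\{(i,j):0\le i,j\le\ell,\ \ i+j\le\ell+|i-j|/4\}.$$

A tilde denotes the same quantity computed from fold 2. Given a target rate $r\le1$, choose $\ell$ with $2^{-s\ell}=r$ and define
$$\hat R_k^\Pi=\frac1K\sum_l\big(\hat D_k^\ell\tilde Q_l^\ell-\hat Q_k^\ell\tilde D_l^\ell\big),$$
$$\hat R_k^X=\sum_{0\le j\le\ell/2}\Big(\hat D_k^{\ell-3j/2}\int\tilde Q_{k,jj}-\hat Q_k^{\ell-3j/2}\int\tilde D_{k,jj}\Big).$$
Let $\check R^\bullet_k$ be the copy of $\hat R_k^\bullet$ computed from folds 3 and 4. The test rejects $H_0^\bullet$ when
$$\hat S_\bullet=\frac1K\sum_k\int\hat R_k^\bullet\check R_k^\bullet$$
exceeds a sufficiently large constant times $r^2$.

## 3. Asymptotic Results

Fix $\alpha\in(0,1)$. The theorems hold for all $C\ge C_0$, uniformly in $K$, $m$ and the exposure mapping. The positive constants $C_0$, $\overline c$ and $\underline c$ depend only on $(\alpha,s,d,L,\eta)$, and in Theorem 3 also on $\epsilon$.

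### 3.1 Size and Power of the Tests

**Theorem 1.** *Let $\bullet\in\{\Pi,X\}$.*

*(i) If $r_\bullet\le1$, then $\mathcal R_\bullet(\overline c\,r_\bullet)\le\alpha$. The test based on $\hat S_\bullet$ with $r=r_\bullet$ attains this bound.*

*(ii) If $r_2\le1$, then $\mathcal R^0_\bullet(\overline c\,r_2)\le\alpha$.*

### 3.2 Lower Bounds

**Theorem 2.** *Let Assumption 3 hold. For both $\bullet=\Pi$ and $\bullet=X$,*

*(i) $\mathcal R_\bullet(\underline c\min(1,r_2))\ge\mathcal R^0_\bullet(\underline c\min(1,r_2))\ge1-\alpha$;*

*(ii) $\mathcal R_\bullet(\underline c\min(1,r_4))\ge1-\alpha$.*

**Theorem 3.** *Let Assumption 3 hold, fix $\epsilon>0$, and suppose $K\ge C^{1+\epsilon}$. Then*
$$\mathcal R_X(\underline c\min(1,r_8))\ge1-\alpha.$$
*This remains true if $\mathcal P$ is restricted to laws with $\Delta_\Pi\ge\underline c$.*

Thus $\min(1,r_\Pi)$ is the minimax separation rate for $H_0^\Pi$ for every $K$. The rate for $H_0^X$ is $\min(1,r_X)$ when $K\le C$ or $K\ge C^{1+\epsilon}$. Between these ranges, the upper and lower bounds for $H_0^X$ differ by at most a constant times $K/C$. For $K\asymp C^\kappa$ the answer is complete:

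| Range of $\kappa$ | Rate for $H_0^\Pi$ | Rate for $H_0^X$ |
|---|---|---|
| $0\le\kappa\le1-\frac d{16s+3d}$ | $r_2$ | $r_2$ |
| $1-\frac d{16s+3d}<\kappa\le1$ | $r_4$ | $r_4$ |
| $1<\kappa<8/7$ | $r_4$ | $r_8$ |
| $8/7\le\kappa<4/3$ | $r_4$ | constant |
| $\kappa\ge4/3$ | constant | constant |

**Remark 1.** The constructions explain the exponents. Oscillations of size $h^s$ in the propensity and in the outcome can hide heterogeneity of size $h^{2s}$. To leading order, it is revealed only when four clusters with a common exposure have covariates in the same cube of side $h$. For $H_0^X$, each exposure value also has its own unknown constant effect, and eight clusters must share that value before anything is revealed.

**Remark 2.** For fixed $K$, Owusu (2024, Theorem 3) considers local alternatives of size $C^{-1/2}h^{-d/4}$, where the bandwidth satisfies $Ch^{2s}\to0$. These alternatives are larger than $C^{-1/2+d/(8s)}$. Theorems 1 and 2 show that the best uniform rate is $C^{-1/2+d/(8s+2d)}$.

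### 3.3 Disentangling the Sources of Heterogeneity

**Corollary 1.** *Let Assumption 3 hold. Then $H_0^\Pi$ is consistently testable if and only if $K=o(C^{4/3})$, and $H_0^X$ is consistently testable if and only if $K=o(C^{8/7})$. With known propensities, each is consistently testable if and only if $K=o(C^2)$.*

Each growth condition says that the corresponding rate tends to zero, so sufficiency follows from Theorem 1. For necessity, apply Theorem 2 or Theorem 3 (with $\epsilon=1/8$) along a subsequence on which the rate stays bounded away from zero.

The last sentence of Theorem 3 identifies the two explanations that cannot be separated: heterogeneity by exposure only, and heterogeneity by both exposure and covariates. No multiple testing procedure avoids this limit.

The least favorable laws in Theorems 2 and 3 give many units in a cluster the same covariates. The exponents $4/3$ and $8/7$ do not depend on this feature.

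**Proposition 1.** *Let the exposure be the treatment ratio, with $K$ values in $[1/4,3/4]$. Restrict $\mathcal P$ to laws under which, given $\mathbf T_c$ and an unobserved discrete cluster effect, the pairs $(X_{ci},Y_{ci})$ are independent and each $X_{ci}$ has a density bounded by one. There is $\rho_0>0$ such that, however large $m$ is,*
$$\mathcal R_\Pi(\rho_0)\to1\ \text{ if }K/C^{4/3}\to\infty,\qquad \mathcal R_X(\rho_0)\to1\ \text{ if }K/C^{8/7}\to\infty.$$

## 4. Conclusion

In the model studied here, both of Owusu's hypotheses can be tested with more exposure values than clusters, but they tolerate different numbers of values. Going beyond these limits requires further information, such as known propensities or smoothness across exposures.

The tests are designed to establish rates. They use one unit per cluster and require $s$ and $L$ to be known. I have not determined the exact order for $H_0^X$ when $K/C$ diverges more slowly than every power of $C$. Nor have I determined the rates under restrictions on within-cluster dependence, or when the covariates are known to lie entirely in $\mathcal X$.

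## Appendix

The symbol $\lesssim$ hides constants that depend only on $(s,d,L,\eta)$, and in Appendix C also on $\epsilon$.

## A. Proof of Theorem 1

Since $\Pr(N>C)=O(1/C)$, we may analyze the test as if the supply of clusters were unlimited. The folds are then independent Poisson processes, and so are their restrictions to different pairs $(t,k)$.

For a random function $F$ on a probability space, define
$$\mathsf N(F)=\Big(\iint\operatorname{Cov}(F(z),F(z'))^2\,dz\,dz'\Big)^{1/4}.$$
This is the Schatten 4-norm of the map $f\mapsto\langle F-EF,f\rangle$. It therefore satisfies the triangle inequality, and it does not increase when an orthogonal projection is applied to $F$. For a random constant it equals the standard deviation.

Regard $(F_k)_k$ as a function on $\{1,\dots,K\}\times\mathcal X$ with the uniform probability measure. If the $F_k$ are independent, then
$$\mathsf N((F_k)_k)\le K^{-1/4}\max_k\mathsf N(F_k),\qquad \mathsf N\Big(\frac1K\sum_kF_k\Big)\le K^{-1/2}\max_k\mathsf N(F_k).\tag{A.1}$$
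If $F$ and $G$ are independent, the decomposition $FG=(F-EF)G+(EF)G$ gives
$$\mathsf N(FG)\le\mathsf N(F)\sup_z\big(EG(z)^2\big)^{1/2}+\|EF\|_\infty\,\mathsf N(G).\tag{A.2}$$

**Lemma 1.** *Let $(\hat F,F)$ be $(\hat D_k^\ell,D_k)$ or $(\hat Q_k^\ell,Q_k)$, with $\ell\ge0$. Then*
$$\|E\hat F-F\|_\infty\lesssim2^{-s\ell},\qquad \mathsf N(\hat F)\lesssim\omega_\ell:=\frac{2^{d\ell/4}}{\sqrt n}+\frac{2^{3d\ell/8}}n,\qquad \sup_x\operatorname{sd}\hat F(x)\lesssim\frac{2^{d\ell/2}}{\sqrt n}+\frac{2^{d\ell}}n.$$
*If $G_j$ is $\int\tilde D_{k,jj}$ or $\int\tilde Q_{k,jj}$, then*
$$|EG_j|\lesssim2^{-2js},\qquad \operatorname{sd}G_j\lesssim 2^{-js}n^{-1/2}+2^{jd/2}n^{-1}.$$

*Proof.* Let $q$ be one of the functions $p_{tk},a_{tk}$, and put $q_j=(P_j-P_{j-1})q$. Taylor's theorem gives $\|q_j\|_\infty\lesssim2^{-js}$ and $q=\sum_jq_j$.

Let $I_j(x,x')$ indicate that $x$ and $x'$ lie in the same dyadic cube of side $\min(1,2^{1-j})$. Then $|\mathcal K_j|\lesssim2^{jd}I_j$ and $\iint I_j\lesssim2^{-jd}$. The moment formulas for Poisson sums give $E\hat q_j=q_j$ and
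$$|\operatorname{Cov}(\hat q_j(x),\hat q_j(x'))|\lesssim n^{-1}2^{jd}I_j(x,x').$$

Each term of $\hat F$ is a product $\hat q_i\hat q'_j$ of factors from different treatment arms, which are independent. For $i\ge j$, its covariance kernel is bounded by a constant times
$$n^{-2}2^{(i+j)d}I_i+n^{-1}2^{id-2js}I_i+n^{-1}2^{jd-2is}I_j.\tag{A.3}$$
Hence
$$\mathsf N(\hat q_i\hat q_j')\lesssim n^{-1}2^{d(i/4+j/2)}+n^{-1/2}2^{di/4-js}.$$
Over $\mathcal I(\ell)$, the second terms sum to $O(n^{-1/2}2^{d\ell/4})$. For the first terms, write $i/4+j/2=\frac38(i+j)-\frac18(i-j)$. Their sum over pairs with $i-j=e$ is $O(n^{-1}2^{3d\ell/8-de/32})$, which is summable in $e\ge0$. The case $i<j$ is symmetric. This proves the bound on $\mathsf N(\hat F)$.

The bias is at most a constant times $\sum_{(i,j)\notin\mathcal I(\ell)}2^{-s(i+j)}$. Pairs with $\max(i,j)>\ell$ contribute $O(2^{-s\ell})$. The other omitted pairs contribute $O(\sum_{e\ge0}2^{-s(\ell+e/4)})=O(2^{-s\ell})$.

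The pointwise bound follows by evaluating (A.3) at $x=x'$ and summing standard deviations over $i,j\le\ell$. The bound on $EG_j$ is immediate, and that on $\operatorname{sd}G_j$ follows by integrating (A.3) with $i=j$. ∎

**Lemma 2.** *If $2^{-s\ell}=r=r_\bullet\le1$, then $\|E\hat R^\bullet-R^\bullet\|_2+\mathsf N(\hat R^\bullet)\lesssim r$.*

*Proof.* The inequalities $r\ge r_2$, $r\ge r_4$ and $r\ge r_8$ are equivalent, respectively, to
$$\frac{2^{d\ell/4}}{K^{1/4}n^{1/2}}\le r,\qquad\frac{2^{3d\ell/8}}{K^{1/4}n}\le r,\qquad\frac{2^{3d\ell/8}}{K^{1/4}n^2}\le r.\tag{A.4}$$

*The case $\bullet=\Pi$.* The bias bound follows from Lemma 1 and the independence of the folds. Since $r\ge r_2$ and $4s\ge d$, we have $2^{2d\ell}\le2^{(4s+d)\ell}\le Kn^2$. By Lemma 1, the averages $K^{-1}\sum_l\tilde Q_l^\ell$ and $K^{-1}\sum_l\tilde D_l^\ell$ therefore have bounded pointwise second moments. Now (A.1), (A.2) and (A.4) give $\mathsf N(\hat R^\Pi)\lesssim K^{-1/4}\omega_\ell\lesssim r$.

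*The case $\bullet=X$.* Different levels are orthogonal, so $\int qq'=\sum_j\int q_jq_j'$. The bias is thus at most a constant times
$$\sum_{j\le\ell/2}2^{-s(\ell-3j/2)}2^{-2js}+\sum_{j>\ell/2}2^{-2js}\lesssim r.$$
Lemma 1 and the inequality $2^{-js}n^{-1/2}\le2^{-2js}+n^{-1}$ give $(EG_j^2)^{1/2}\lesssim2^{-2js}+2^{jd/2}/n$. By (A.2),
$$\mathsf N(\hat R_k^X)\lesssim\sum_{j\le\ell/2}\Big\{\omega_{\ell-3j/2}\Big(2^{-2js}+\frac{2^{jd/2}}n\Big)+\frac{2^{-js}}{\sqrt n}+\frac{2^{jd/2}}n\Big\}.$$
We have $2^{jd/2}\omega_{\ell-3j/2}\le(n^{-1/2}+n^{-1})2^{3d\ell/8-jd/16}$ and $n^{-3/2}\le n^{-1}+n^{-2}$. The sum is therefore $O(\omega_\ell+n^{-2}2^{3d\ell/8})$. The $\hat R_k^X$ are independent across $k$, so (A.1) and (A.4) finish the proof. ∎

*Proof of Theorem 1.* (i) We have
$$R_k^X=Q_k\Big(\int Q_k\Big)\Big(\tau_k-\frac{\int D_k}{\int Q_k}\Big).$$
The same formula holds for $R_k^\Pi$ with integrals replaced by averages over exposures. Since $Q_k\ge\eta^2$, the triangle inequality gives $\Delta_\bullet\le2\eta^{-4}\|R^\bullet\|_2$. Under the null, $R^\bullet=0$.

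Let $b=\|E\hat R^\bullet\|_2$. The statistic is an inner product of two independent copies of $\hat R^\bullet$, so
$$E\hat S_\bullet=b^2,\qquad\operatorname{Var}\hat S_\bullet\le\mathsf N(\hat R^\bullet)^4+2b^2\mathsf N(\hat R^\bullet)^2\lesssim r^4+b^2r^2.$$
Under the null, $b\lesssim r$. Chebyshev's inequality then gives size at most $\alpha/3$ if the threshold is a large multiple of $r^2$. If $\Delta_\bullet\ge\overline c\,r$, then $b\ge(\eta^4\overline c/2-O(1))r$. For large $\overline c$, the type II error is also at most $\alpha/3$.

(ii) Estimate $\mu_{tk}$ by $\sum_{j\le\ell}\hat a_{tk,j}$, with $Y_c$ replaced by $Y_c/p_{tk}(X_c)$. The resulting estimator of $(\tau_k)_k$ has bias $O(2^{-s\ell})$ and $\mathsf N\lesssim K^{-1/4}n^{-1/2}2^{d\ell/4}$. Subtract its average over $k$ for $H_0^\Pi$, or over $x$ for $H_0^X$. Both operations are orthogonal projections, so the argument of (i) applies with $r=r_2$. ∎

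## B. Proof of Theorem 2

I use Le Cam's method. Suppose one prior is supported on the null, and another gives probability at least $1-\alpha/2$ to $\{\Delta_\bullet\ge\rho\}$. If the two mixture laws of the data are within $\alpha/2$ in total variation, then the risk is at least $1-\alpha$. Total variation is bounded by the Hellinger distance $H$. Moreover, $H^2$ is subadditive over products, and $H^2\le\int(p-q)^2/\max(p,q)$ for densities $p$ and $q$.

### B.1 A Family of Cluster Laws

Fix a small $\delta_0\le1/4$ depending only on $(s,d)$. A *profile* is a collection $(W_t,\mu_t)_{t=0,1}$ with $\|W_t-1\|_s\le\delta_0$ and $\|\mu_t\|_s\le\delta_0$. Let $\nu$ be the uniform probability measure on $\mathcal Z=\{0,1\}\times\mathcal X\times\{-1,1\}$, and set
$$g(t,x,y)=W_t(x)\{1+y\mu_t(x)\}\in[1/2,2].$$

Given profiles $g_1,\dots,g_K$, generate a cluster as follows.

1. Draw $k$ uniformly. Draw $Z$ with sub-density $g_k/4$ relative to $\nu$. With the remaining probability, let $Z$ be a blank symbol $\dagger$.
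2. If $Z=(t,x,y)$, use the configuration of Assumption 3 for $(t,k)$. Give covariate $x$ and outcome $y$ to every unit with treatment $t$ and exposure $k$. If $Z=\dagger$, use any fixed configuration.
3. Give all remaining units uniform covariates on $[2,3]^d$ and outcome zero.

Then $p_{tk}=\phi_{tk}W_{tk}/8\ge1/64$, and the regressions are those of the profiles. So Assumption 2 holds.

For units outside $\mathcal X$, set all potential outcomes to zero. For a unit at $x\in\mathcal X$, draw the unobserved potential outcomes as independent signs with means $\mu_{t'k'}(x)$. Given $(T,\Pi,X)$, the law of the potential outcomes then depends only on $X$. So Assumption 1 holds.

The observed cluster is a fixed randomization of $(k,Z)$. It therefore suffices to bound distances between the laws of $C$ draws of $(k,Z)$. In every prior below, the $K$ profiles are independent and identically distributed.

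### B.2 Random Fields

Fix a nonzero $B\in C_c^\infty((0,1)^d)$ with $\int B=0$ and $|B|\le1$, which vanishes on at least half of the cube. For an integer $1/h$, divide $\mathcal X$ into cells of side $h$ with lower corners $x_b$. Define
$$u(x)=h^s\sum_bU_bB\Big(\frac{x-x_b}h\Big),\qquad v(x)=h^s\sum_bV_bB\Big(\frac{x-x_b}h\Big),$$
where $U_b,V_b\in\{-1,0,1\}$. By scaling $B$ down, we can make $\|u\|_s$ and $\|v\|_s$ as small as needed, uniformly in $h$.

Consider two laws under which the pairs $(U_b,V_b)$ are independent across cells.

- Under $\mathbb G_0$, each pair is uniform on $\{(\pm1,0),(0,\pm1)\}$.
- Under $\mathbb G_1$, each pair is $(0,0)$ with probability $1/2$, and is otherwise uniform on $\{-1,1\}^2$.

Within a cell, the two laws have the same moments of total degree at most three. Under $\mathbb G_0$, $uv\equiv0$. Under $\mathbb G_1$, $E\int|uv|\asymp h^{2s}$.

### B.3 The Two Constructions

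Let $c_0$ be a small constant.

For (i), take $W_t=1$ and $\mu_0=0$. Let $\mu_1=0$ under the null. Under the alternative, let $\mu_1=u$, where the $U_b$ are independent uniform signs. Choose the largest $h$ with $\rho:=h^s\le c_0\min(1,r_2)$. The propensities are the same under both priors.

For (ii), take $W_t=1+tv$ and $\mu_t=u/(1+tv)$, so that
$$g=1+tv+yu,\qquad\tau=-\frac{uv}{1+v}.$$
Use $\mathbb G_0$ for the null and $\mathbb G_1$ for the alternative. Choose the largest $h$ with $\rho:=h^{2s}\le c_0\min(1,r_4)$.

*Separation.* Both null priors have $\tau_k\equiv0$. Under both alternative priors, $|\tau_k|\lesssim\rho$, $E\tau_k(x)=0$ and $E\int|\tau_k|\gtrsim\rho$.

Each $\tau_k$ vanishes on half of $\mathcal X$, so $E\Delta_X\gtrsim\rho$. For $l\ne k$, Jensen's inequality gives $E|\tau_k-\tau_l|\ge E|\tau_k|$, so $E\Delta_\Pi\gtrsim\rho$ as well.

Changing one of the $Kh^{-d}$ cells changes either distance by $O(\rho h^d/K)$. By the Efron–Stein inequality, both variances are $O(\rho^2h^d/K)$. The choice of $h$ forces $Kh^{-d}\to\infty$ as $C\to\infty$, uniformly in $K$. Hence both distances exceed a constant times $\rho$ with probability tending to one.

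*Indistinguishability.* Replace the $C$ draws by a Poisson$(2C)$ number of draws. There are at least $C$ of these except with probability $O(1/C)$. Since $\int g\,d\nu=1$ in both constructions, the blanks carry no information. The other draws form independent Poisson processes in the $Kh^{-d}$ cells, with intensity $(n/2)g\,d\nu$.

Within one cell, let $\mathrm{LR}_f$ be the likelihood ratio of $g=1+f$ to $g=1$. Under $g=1$,
$$E[\mathrm{LR}_f\mathrm{LR}_{f'}]=\exp\Big(\frac n2\int ff'\,d\nu\Big).$$
Put $\zeta=\frac n2h^{2s+d}\int B^2$. Our choices of $h$ give $\zeta\le1$.

In (i), a cell contributes at most $\cosh(\zeta/2)-1\lesssim\zeta^2$ to $H^2$. Hence $H^2\lesssim Kn^2h^{4s+d}\le c_0^{(4s+d)/s}$.

In (ii), the alternative mixture's likelihood ratio in a cell is at least $1/2$, because of the atom at $(0,0)$. A cell therefore contributes at most
$$2\iint e^{\zeta(UU'+VV'/2)}\,d(\mathbb G_1-\mathbb G_0)(U,V)\,d(\mathbb G_1-\mathbb G_0)(U',V')\lesssim\zeta^4,$$
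since the terms of degree at most three in $\zeta$ vanish. Hence $H^2\lesssim Kn^4h^{8s+3d}\le c_0^{(8s+3d)/(2s)}$.

Taking $c_0$ small proves both parts. ∎

## C. Proof of Theorem 3

Fix an integer $J\ge\max(8,2/\epsilon)$, and use the fields $u,v$ of Section B.2. Define the sets of formal monomials
$$\mathcal F=\{u^av^b:0\le a,b\le6\},\qquad\mathcal H=\{u^av^b:1\le a,b\le3\}.$$
For parameters $\lambda=(\lambda_f)_{f\in\mathcal H}$ and $\vartheta=(\theta,(w_{0,f},w_{1,f},b_f)_{f\in\mathcal F})$, let
$$W_t=\exp\Big(\sum_{f\in\mathcal F}w_{t,f}f\Big),\qquad\mu_t=\sum_{f\in\mathcal F}b_ff+t\Big(\theta+\sum_{f\in\mathcal H}\lambda_ff\Big).\tag{C.1}$$
This is a profile whenever all parameters lie in $[-\delta,\delta]$, for a small $\delta$ that does not depend on $h$. Its treatment effect is $\theta+\sum_{\mathcal H}\lambda_ff$. The effect is constant if $\lambda=0$, and also if $uv\equiv0$.

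For points $z_i=(t_i,x_i,y_i)\in\mathcal Z$, $i\le j$, and a set $I\subseteq\{1,\dots,j\}$, put
$$\Psi_I(\lambda,\vartheta)=\prod_{i\le j}W_{t_i}(x_i)\prod_{i\in I}y_i\prod_{i\notin I}\{1+y_i\mu_{t_i}(x_i)\}.$$
Write $\Psi=\Psi_\emptyset=\prod_ig(z_i)$. Let $f_i=f(x_i)$, and let $j_t$ be the number of points with $t_i=t$.

The proof first expresses higher $\lambda$-derivatives of $\Psi$ through operators of first order in $\lambda$. It then converts these identities into priors.

### C.1 Differential Identities

Call a constant-coefficient differential operator in $(\lambda,\vartheta)$ *admissible* if its order in $\lambda$ is at most one. Let $\gamma_*$ be the multi-index for which $\partial_\lambda^{\gamma_*}=\partial^2/\partial\lambda_{uv}^2$.

**Lemma 3.** *For each multi-index $\gamma$ with $2\le|\gamma|\le J$, there is an admissible operator $\mathcal L_\gamma$, depending only on $(\gamma,J)$, with the following property. For all fields $u,v$ and all collections of $j\le J$ points,*
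$$(\partial_\lambda^\gamma-\mathcal L_\gamma)\Psi=\begin{cases}0&\text{if }\min(j_0,j_1)\le3,\\[2pt] \frac12\sum^*u_{i_1}u_{i_2}\,t_{i_3}v_{i_3}\,t_{i_4}v_{i_4}\,\Psi_{\{i_1,i_2\}}&\text{if }\min(j_0,j_1)\ge4,\ \gamma=\gamma_*,\\[2pt] \partial_\lambda^\gamma\Psi&\text{if }\min(j_0,j_1)\ge4,\ \gamma\ne\gamma_*.\end{cases}$$
*Here $\sum^*$ runs over ordered quadruples of distinct indices.*

*Proof.* Work in the commutative algebra generated by $\xi_1,\dots,\xi_j$ with $\xi_i^2=0$. Map it linearly to functions by $\prod_{i\in I}\xi_i\mapsto\Psi_I$. Put
$$S_t(f)=\sum_{i:t_i=t}f_i,\qquad\Lambda_t(f)=\sum_{i:t_i=t}f_i\xi_i.$$
By (C.1), differentiation corresponds to multiplication by the following *symbols*:
$$\partial_{w_{t,f}}\leftrightarrow S_t(f),\qquad\partial_{b_f}\leftrightarrow\Lambda_0(f)+\Lambda_1(f),\qquad\partial_\theta\leftrightarrow\Lambda_1(1),\qquad\partial_{\lambda_f}\leftrightarrow\Lambda_1(f).$$
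The symbols do not depend on the parameters. Hence two operators with the same symbol have the same effect on $\Psi$.

Let $\mathcal D$ be the ring of constant-coefficient operators in $\vartheta$ alone. Its symbols include $\Lambda_0(1)$, $\Lambda_1(1)$ and every $S_t(f)$ with $f\in\mathcal F$. I first construct an operator $\mathcal L_\gamma^{j_0,j_1}$ for each pair $(j_0,j_1)$.

*Step 1: some arm $t$ has at most three points.* Pad that arm to exactly three points with dummy indices for which $u_i=v_i=\xi_i=0$. Drop the subscript $t$. For $f,f'\in\mathcal H$,
$$\Lambda(f)\Lambda(f')=\Lambda(1)\Big\{\tfrac12\big[S(ff')-S(f)S(f')\big]\Lambda(1)+S(f)\Lambda(f')+S(f')\Lambda(f)-2\Lambda(ff')\Big\}.\tag{C.2}$$
To check this, number the three points $1,2,3$. Put $F=f_1+f_2$, $F'=f_1'+f_2'$ and $P=f_1f_1'+f_2f_2'$. The coefficient of $\xi_1\xi_2$ on the right is
$$(P+f_3f_3')-(F+f_3)(F'+f_3')+(F+f_3)F'+(F'+f_3')F-2P=FF'-P.$$
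This equals the coefficient $f_1f_2'+f_2f_1'$ on the left. The other pairs are symmetric.

The monomial $ff'$ lies in $\mathcal F$ but need not lie in $\mathcal H$. However, each $u_i$ is a root of the cubic $\prod_{i'=1}^3(z-u_{i'})$. By Newton's identities, the coefficients of this cubic are fixed polynomials in $S(u),S(u^2),S(u^3)$. For $a\ge4$, this expresses $\Lambda(u^av^b)$ through $\Lambda(u^{a-1}v^b)$, $\Lambda(u^{a-2}v^b)$ and $\Lambda(u^{a-3}v^b)$. The same holds for $v$. Thus $\Lambda(ff')$ is a combination of the $\Lambda(f'')$ with $f''\in\mathcal H$, and the coefficients are symbols of fixed elements of $\mathcal D$.

For $f\in\mathcal H$, let $\nabla_f=\partial_{\lambda_f}$ if $t=1$, and $\nabla_f=\partial_{b_f}-\partial_{\lambda_f}$ if $t=0$. This operator is admissible and has symbol $\Lambda(f)$. We have shown that each $\nabla_f\nabla_{f'}$ has the same symbol as a fixed $\mathcal D$-linear combination of the identity and the $\nabla_{f''}$. By induction on the degree, the same is true of every polynomial in the $\nabla_f$ with coefficients in $\mathcal D$. The operator $\partial_\lambda^\gamma$ is such a polynomial. Let $\mathcal L_\gamma^{j_0,j_1}$ be the resulting combination.

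*Step 2: both arms have at least four points.* For $\gamma\ne\gamma_*$, take the zero operator. For $\gamma_*$, write
$$\bar v_i=t_iv_i,\qquad s_1=S_1(v),\qquad s_2=S_1(v^2),\qquad M=\Lambda_0(u)+\Lambda_1(u).$$
The last three are symbols of elements of $\mathcal D$. For fixed $i\ne i'$, the sum of $\bar v_{i_3}\bar v_{i_4}$ over distinct indices outside $\{i,i'\}$ equals
$$s_1^2-s_2-2s_1(\bar v_i+\bar v_{i'})+2(\bar v_i^2+\bar v_{i'}^2)+2\bar v_i\bar v_{i'}.$$
Multiplying by $u_iu_{i'}\xi_i\xi_{i'}$ and summing gives
$$\sum\nolimits^*u_{i_1}u_{i_2}\bar v_{i_3}\bar v_{i_4}\xi_{i_1}\xi_{i_2}=(s_1^2-s_2)M^2-4s_1M\Lambda_1(uv)+4M\Lambda_1(uv^2)+2\Lambda_1(uv)^2.$$
The last term is the symbol of $2\partial_\lambda^{\gamma_*}$. The first three terms form the symbol of a fixed admissible operator. Let $\mathcal L_{\gamma_*}^{j_0,j_1}$ be $-\frac12$ times that operator.

*Step 3: combining the cases.* The constant monomial belongs to $\mathcal F$, and $\partial_{w_{t,1}}$ has symbol $j_t$. Let $q_{j_0,j_1}$ be a polynomial that equals one at $(j_0,j_1)$ and zero on the rest of $\{0,\dots,J\}^2$. Then
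$$\mathcal L_\gamma=\sum_{j_0+j_1\le J}q_{j_0,j_1}(\partial_{w_{0,1}},\partial_{w_{1,1}})\,\mathcal L_\gamma^{j_0,j_1}$$
is admissible and has the required symbol in every case. ∎

### C.2 From Identities to a Signed Measure

**Lemma 4.** *There are bounded, compactly supported functions $F_\gamma(\vartheta)$ and a finite signed measure $\mathfrak m$ on the parameter cube, depending only on $(J,\delta)$, such that for all fields and all collections of $j\le J$ points,*
$$\int\Psi\,d\mathfrak m=\sum_{2\le|\gamma|\le J}\int F_\gamma(\vartheta)\,(\partial_\lambda^\gamma-\mathcal L_\gamma)\Psi(0,\vartheta)\,d\vartheta.\tag{C.3}$$
*The measure $\mathfrak m$ is nonnegative on $\{\lambda\ne0\}$ and gives positive mass to $\{\lambda_{uv}\ne0\}$. The $\vartheta$-marginal of $|\mathfrak m|$ is absolutely continuous.*

*Proof.* Write $\mathcal L_\gamma=\mathcal L_{\gamma,0}+\sum_{f\in\mathcal H}\mathcal L_{\gamma,f}\partial_{\lambda_f}$ with coefficients in $\mathcal D$. Let the integer $q\ge1$ bound the orders of all these coefficients. Choose a nonzero smooth function $\chi(\vartheta)\in[0,1]$ supported in the interior of the cube. Put $\sigma=\varepsilon_0\chi^q$, where $\varepsilon_0\le\delta$ is small.

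Let $\Xi$ be uniform on $[-1,1]^{\mathcal H}$. With a star denoting the formal adjoint, define
$$F_\gamma=\frac{E[\Xi^\gamma]}{\gamma!}\sigma^{|\gamma|},\qquad\beta_f=-\sum_{2\le|\gamma|\le J}\mathcal L_{\gamma,f}^*F_\gamma\quad(f\in\mathcal H\cup\{0\}).$$
For $|\gamma|\ge2$, every derivative of $\chi^{q|\gamma|}$ of order at most $q$ is $O(\chi^q)$. Therefore $|\beta_f|\lesssim\varepsilon_0\sigma$.

The monomials of degree at most $J$ are linearly independent on the cube. So there are polynomials $\psi_f$, $f\in\mathcal H$, such that for $0\le|\gamma|\le J$ the moment $E[\psi_f(\Xi)\Xi^\gamma]$ is one if $\Xi^\gamma=\Xi_f$ and zero otherwise.

Define a measure $\mathfrak m_1$ as follows. Give $\vartheta$ Lebesgue measure on $\{\chi>0\}$. Given $\vartheta$, let $\lambda/\sigma$ have density
$$1+\sum_{f\in\mathcal H}\frac{\beta_f}{\sigma}\psi_f$$
relative to the law of $\Xi$. For small $\varepsilon_0$ this density is at least $1/2$, so $\mathfrak m_1$ is positive.

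Conditionally on $\vartheta$, we have $E\lambda_f=\beta_f$, and $E\lambda^\gamma=\gamma!F_\gamma$ for $2\le|\gamma|\le J$. Since $\Psi$ is a polynomial of degree at most $J$ in $\lambda$, Taylor's formula is exact:
$$\int\Psi\,d\mathfrak m_1=\int_{\chi>0}\Big\{\Psi+\sum_{f\in\mathcal H}\beta_f\partial_{\lambda_f}\Psi+\sum_{2\le|\gamma|\le J}F_\gamma\partial_\lambda^\gamma\Psi\Big\}(0,\vartheta)\,d\vartheta.$$
Let $\mathfrak m$ be $\mathfrak m_1$ plus the signed measure $(\beta_0-1\{\chi>0\})\,d\vartheta$ placed on $\{\lambda=0\}$. Integration by parts in $\vartheta$ gives (C.3). The other claims follow from the construction. ∎

### C.3 The Priors

Let $\mathfrak m=\mathfrak m^+-\mathfrak m^-$ be the Jordan decomposition, and let $\|\mathfrak m\|$ be the total mass of $|\mathfrak m|$. Define probability measures on parameters and fields by
$$\Gamma_1=\frac{\mathfrak m^+\otimes\mathbb G_1+\mathfrak m^-\otimes\mathbb G_0}{\|\mathfrak m\|},\qquad\Gamma_0=\frac{\mathfrak m^-\otimes\mathbb G_1+\mathfrak m^+\otimes\mathbb G_0}{\|\mathfrak m\|}.$$
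Draw the $K$ profiles independently from $\Gamma_0$ under the null, and from $\Gamma_1$ under the alternative. Choose the largest $h$ with $h^{2s}\le c_0\min(1,r_8)$.

*The null and the separation.* Under $\Gamma_0$, either $\lambda=0$ or $uv\equiv0$. So $H_0^X$ holds exactly.

Under $\Gamma_1$, with probability bounded away from zero, $|\lambda_{uv}|$ exceeds a fixed constant and the fields come from $\mathbb G_1$. We have
$$\tau-\theta=uv\{\lambda_{uv}+O(h^s)\},$$
and $\tau=\theta$ on half of $\mathcal X$. For small $c_0$, $\Delta_X$ is therefore an average of $K$ independent terms that are $O(h^{2s})$ and have mean of order $h^{2s}$. Since $K\ge C$, we get $\Delta_X\gtrsim h^{2s}$ with probability tending to one.

Under either prior, $\theta$ has a fixed absolutely continuous law, and
$$\Delta_\Pi\ge K^{-2}\sum_{k,l}|\theta_k-\theta_l|-O(h^{2s}).$$
For small $c_0$, $\Delta_\Pi$ thus exceeds a positive constant with probability tending to one. Conditioning on this event changes the mixtures by $o(1)$ in total variation. The last sentence of the theorem will therefore follow from the bound below.

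*Moment differences.* For $j\le J$, let
$$\Phi_j(z_1,\dots,z_j)=\int\Psi\,d(\Gamma_1-\Gamma_0)=\frac1{\|\mathfrak m\|}\int\Big(\int\Psi\,d\mathfrak m\Big)\,d(\mathbb G_1-\mathbb G_0).$$
If $j\le7$, one arm has at most three points. Lemmas 3 and 4 then give $\Phi_j=0$.

For $8\le j\le J$, consider the terms of (C.3). If $\gamma\ne\gamma_*$, the symbol of $\partial_\lambda^\gamma$ has degree at least five in the values of $u$ and $v$. These terms are $O(h^{5s})$.

In the term for $\gamma_*$, replace $\Psi_{\{i_1,i_2\}}$ by its value at $u=v=0$. This costs $O(h^{5s})$. What remains is a bounded combination of the quantities
$$\int u_{i_1}u_{i_2}v_{i_3}v_{i_4}\,d(\mathbb G_1-\mathbb G_0).$$
Each is $O(h^{4s})$. It vanishes unless the four points share a cell, because cells are independent and their moments agree through degree three.

Under $\nu^j$, some four points share a cell with probability $O(h^{3d})$. Since $s\ge3d/2$,
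$$\int\Phi_j^2\,d\nu^j\lesssim h^{8s+3d}+h^{10s}\lesssim h^{8s+3d}.\tag{C.4}$$

*Indistinguishability.* Condition on the exposure labels of the $C$ draws, whose law is the same under both priors. The draws with different labels are then independent.

Consider a label drawn $j\le J$ times. The likelihood of its draws is a product of factors $g(z_i)/4$ and, for blanks, $1-\frac14\int g\,d\nu$. It is at least $8^{-J}$. Expanding the blank factors writes the difference between the two mixture densities as a bounded combination of the $\Phi_i$, $i\le j$, with some arguments integrated against $\nu$.

The label therefore contributes nothing to $H^2$ if $j\le7$. By (C.4) and Jensen's inequality, it contributes $O(h^{8s+3d})$ if $8\le j\le J$. A label drawn more than $J$ times contributes at most 2.

A given label is drawn at least $j$ times with probability at most $\binom CjK^{-j}\le n^j$. Consequently,
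$$H^2\lesssim Kn^8h^{8s+3d}+Kn^{J+1}\le c_0^{(8s+3d)/(2s)}+C^{1-\epsilon J}.$$
Since $\epsilon J\ge2$, taking $c_0$ small and $C_0$ large completes the proof. ∎

## D. Proof of Proposition 1

Fix a small $h$. For $H_0^\Pi$, use the priors from Theorem 2(ii). For $H_0^X$, use those of Appendix C with $J=8$. Since $K\to\infty$, the alternatives are separated by some $\rho_0>0$ with probability tending to one.

In the first case, $g$ is affine in the fields, so the prior means of $\prod_{i\le j}g(z_i)$ agree for $j\le3$. In the second case, they agree for $j\le7$. It remains to change how a cluster is generated.

The ranges of $P_j-P_{j-1}$ have orthogonal bases formed by dyadic scaling and translation of finitely many piecewise polynomials. Multiply these by $1\{t=t'\}y^e$, with $t',e\in\{0,1\}$, and scale each product to have supremum norm one. This gives an orthogonal basis $(e_\iota)$ of $L^2(\nu)$ with $O(2^{jd})$ elements at level $j$.

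Every profile has an expansion $g=1+\sum_\iota c_\iota(g)e_\iota$, where $|c_\iota(g)|\lesssim\delta_02^{-js}$ at level $j$. Since $s>d$, for small $\delta_0$ there is a fixed probability vector $(\bar c_\iota)$ with $|c_\iota(g)|\le\bar c_\iota/2$ for every profile.

Draw $k$ uniformly, and assign treatments completely at random with the $k$th treatment ratio. Draw the cluster effect $(\iota,\pm)$ with probability $\bar c_\iota/2\pm c_\iota(g_k)$. Then generate the units independently. A unit with treatment $t$ receives $(X,Y)$ with sub-density
$$\tfrac14\{1\pm\tfrac12e_\iota(t,x,y)\}$$
relative to the uniform law on $\mathcal X\times\{-1,1\}$. With the remaining probability, it receives a uniform covariate on $[2,3]^d$ and outcome zero. The conditional covariate density is at most one.

Averaging over the cluster effect gives the sub-density $g_k(t,\cdot,\cdot)/4$. Hence the regressions are those of the profiles, and $p_{tk}=\phi_{tk}W_{tk}/4$, where $\phi_{tk}\ge1/4$ is the fraction of units in arm $t$. Define the potential outcomes as in Section B.1. The resulting law belongs to the restricted class.

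The data are a fixed randomization of the labels and the cluster effects. Each coefficient $c_\iota(g)$ is a fixed integral of $g-1$. So the joint mixture law of $j$ cluster effects with a common label depends only on the prior means of $\prod_{i\le j'}g(z_i)$ for $j'\le j$.

Given the labels, the two mixtures therefore coincide unless some label occurs at least four times in the first case, or at least eight times in the second. The total variation distances are at most $C^4/K^3$ and $C^8/K^7$, respectively. These tend to zero under the stated conditions. ∎
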